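# Intrinsic Mixed Graphical Models Can Be Proper

Claude

*Autonomous unpublished manuscript*

## Abstract

On the boundary of its natural parameter space, a Gaussian graphical model becomes an intrinsic autoregression. This is never normalizable, and its nearest-neighbor version has no stationary law on the line or in the plane. We ask what happens on the boundary when the nodes are of two types, and study two bipartite models on connected graphs. The first has base measures $e^{-|y|^\alpha/\alpha}$ and $e^{-|z|^\beta/\beta}$, with $\alpha>2$ and $1/\alpha+1/\beta=1$. For all positive and almost all signed interactions, a boundary point is normalizable exactly when the light-tailed nodes outnumber the others by more than $\alpha/(\alpha-2)$. The marginals then have Pareto tails. The second model has gamma and untruncated Poisson conditionals, and we determine its entire natural parameter space. On periodic lattices with positive interactions, the intrinsic versions of both models are governed by a mean shape parameter, with threshold $1/2$ in every dimension. Below it there is a stationary field with all moments finite, even in one and two dimensions. Above it there is no field with uniformly bounded moments, and in the gamma–Poisson case no field at all. The threshold value itself is left open.

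## 1 Introduction

Mixed graphical models let each node-conditional distribution come from its own exponential family. Extending Besag (1974), Yang et al. (2014) derived the form of these models and singled out the *Manichean* case of two node types. They showed that two real-valued types with log base measures of orders $|y|^\alpha$ and $|z|^\beta$ can interact only if $(\alpha-1)(\beta-1)\ge1$. They also showed that Gaussian and Poisson nodes cannot interact, and they truncated the counts in order to model count and continuous data together.

The line $(\alpha-1)(\beta-1)=1$ is where the strength of the interactions matters. Its familiar point is the Gaussian model, $\alpha=\beta=2$. There the strongest interactions give the intrinsic autoregressions of spatial statistics (Künsch, 1987; Besag and Kooperberg, 1995). These are improper on every finite graph, and the nearest-neighbor model on $\mathbb Z^d$ has a stationary version only when $d\ge3$ (Georgii, 2011, Chapter 13).

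In this paper we ask whether *mixed* intrinsic models are also improper. Their unnormalized densities are constant along a curve running to infinity, so one would expect them to be. However, along this curve the conditionals of one type become narrower while those of the other become wider. Existence therefore depends on how many nodes of each type there are, which has no analogue in a model with one type.

Existing results on normalizability do not address this. Chen et al. (2015) give necessary and sufficient conditions for Gaussian, Bernoulli, Poisson and exponential nodes. None of their admissible models has a positive edge between a count and a continuous variable. Inouye et al. (2016) obtain positive dependence by changing the conditionals, and give a strict inequality that ensures normalizability. We use their radial decomposition on finite graphs, where our proofs rest on Laplace's method and nonlinear Perron–Frobenius theory (Boyd, 1974). For two-variable models of the gamma–Poisson kind, see Arnold et al. (1999). Our gamma–Poisson normalizing constant is a multiple hypergeometric series, and boundary convergence of special families of such series was studied by Hái et al. (1992).

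The closest work on lattices concerns random interfaces. First, Gaussian or uniformly convex interfaces can be localized by a pinning reward or a convex potential (Deuschel and Velenik, 2000; Velenik, 2008). Second, there are recent results for non-convex interactions (Sellke, 2024; Buchholz et al., 2026). In both settings the interaction is a function of height differences. Ours generally is not, and the effective potential is only logarithmic. We instead use a multiscale argument in the spirit of Ruelle (1976), together with De Giorgi's device of cutting off in a layer of low energy.

Our contributions are: (1) an exact criterion for normalizability at positive or generic boundary points of the power model; (2) the full natural parameter space of a gamma–Poisson model with positive edges and no truncation; and (3) a threshold, the same in every dimension, for the existence of these fields on periodic lattices. Proofs are in the appendix.

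## 2 Two Manichean Models

Throughout, the graph is connected and bipartite, has at least one edge, and joins only nodes of different types.

**The power model.** Let $\alpha\ge2$ and $1/\alpha+1/\beta=1$, which is the line $(\alpha-1)(\beta-1)=1$. There are $p_Y$ *light* nodes and $p_Z$ *heavy* nodes, all real-valued. For a matrix $\Theta$ supported on the edges,

$$P(y,z)\propto\exp\Big\{y^\top\Theta z-\sum_r\frac{|y_r|^\alpha}{\alpha}-\sum_t\frac{|z_t|^\beta}{\beta}\Big\}.\tag{1}$$

**The gamma–Poisson model.** Take positive variables $W_r$ with sufficient statistic $\log w$, and counts $Z_c$ with sufficient statistic $z$. Identify each count $c$ with its set of neighbors. For $J_c>0$ and nonzero edge weights $\theta_{rc}$,

$$P(w,z)\propto\prod_r w_r^{a_r-1}e^{-w_r}\prod_c\frac1{z_c!}\Big(J_c\prod_{r\in c}w_r^{\theta_{rc}}\Big)^{z_c}.\tag{2}$$

The node-conditionals are

$$W_r\mid Z\sim\mathrm{Gamma}\Big(a_r+\sum_c\theta_{rc}Z_c,\,1\Big),\qquad Z_c\mid W\sim\mathrm{Poisson}\Big(J_c\prod_{r\in c}W_r^{\theta_{rc}}\Big).$$

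**A common form.** Call the continuous nodes *sites*, and let $V$ be the set of sites.

- In (1), put $w_r=|y_r|^\alpha/\alpha$ and $a_r=1/\alpha$ at a light node, and similarly with $\beta$ at a heavy node. Each edge $c=\{r,t\}$ is a *factor*, with exponents $s_{rc}=a_r$, $s_{tc}=a_t$ and weight $J_c=\alpha^{1/\alpha}\beta^{1/\beta}\theta_{rt}$. Let $\sigma_c$ be the sign of $y_rz_t$.
- In (2), sum out the counts. Each count is then a factor, with $s_{rc}=\theta_{rc}$ and $\sigma_c=1$.

With respect to $\prod_r w_r^{a_r-1}dw_r$, and counting measure on the signs in (1), both models have unnormalized density

$$e^{-(R-T)},\qquad R=\sum_r w_r,\qquad T=\sum_cJ_c\,\sigma_c\prod_{r\in c}w_r^{s_{rc}}.\tag{3}$$

We call $a_r$ the *shape* of site $r$, and write $W_r$ for the random value of $w_r$ in either model. A factor is *balanced* if $\sum_r s_{rc}=1$, which is automatic in (1). A model is *attractive* if all $J_c$ and $s_{rc}$ are positive.

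Let $\rho=\sup T/R$, where only the balanced factors are kept in $T$. A model is *intrinsic* if every factor is balanced and $\rho=1$. In the power model,

$$\rho=\max\{y^\top\Theta z:\ \|y\|_\alpha=\|z\|_\beta=1\}.$$

## 3 Normalizability on Finite Graphs

The behavior on the boundary is determined by

$$\Delta=\frac{|V|-1}{2}-\sum_{r\in V}a_r .$$

### 3.1 When both types are continuous

For the power model, $\Delta=(p_Y-p_Z)(\frac12-\frac1\alpha)-\frac12$.

**Theorem 1.** *The power model is normalizable if $\rho<1$ and is not normalizable if $\rho>1$. Moreover, there is a Lebesgue-null cone $\mathcal N$ of edge weights with the following property. If $\rho=1$, and $\Theta$ is either positive on every edge or outside $\mathcal N$, then the model is normalizable if and only if $\Delta>0$, that is,*

$$\alpha>2\quad\text{and}\quad p_Y-p_Z>\frac{\alpha}{\alpha-2}.$$

*In that case $P(W_r>x)\sim k_r x^{-\Delta}$ at every site, for some $k_r>0$.*

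Thus the natural parameter space contains its boundary in almost every direction or in almost none. Which case holds depends on the graph only through $p_Y-p_Z$. The Gaussian model always has $\Delta=-1/2$.

**Example: a star.** Take $\alpha=4$, one heavy center and $k$ light leaves. The intrinsic model is proper exactly when $k\ge4$. Each leaf then has conditional tails lighter than Gaussian, but its marginal satisfies $P(|Y_r|>y)\asymp y^{-(k-3)}$.

### 3.2 When one type is a count

**Theorem 2.** *The gamma–Poisson model is normalizable if and only if all $a_r>0$, all edge weights are positive, $\sum_r\theta_{rc}\le1$ for every count $c$, and one of the following holds:*

*(a) $\rho<1$;*

*(b) $\rho=1$, every count is balanced, and $\Delta>0$.*

*In case (b), $P(W_r>x)\sim k_rx^{-\Delta}$ at every site, for some $k_r>0$.*

The boundary also matters for estimation. In either theorem, suppose the boundary model has $\Delta>1$. Then $E|T|\le ER<\infty$, so the exponential family obtained by multiplying all $J_c$ by $t\le1$ is not steep. The maximum likelihood estimate of $t$ equals $1$ whenever the sample mean of the sufficient statistic exceeds its finite value at the boundary.

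## 4 Intrinsic Models on Lattices

Now let the graph be infinite, locally finite and connected. Suppose that the graph and its parameters are invariant under a free action of $\mathbb Z^d$ with finitely many orbits. We call such a model *periodic*, assume that its shapes are positive, and define $\rho$ as a supremum over finitely supported configurations.

Two sites are *adjacent* if they share a factor. Write $V=\mathbb Z^d\times F$, where each *cell* $\{i\}\times F$ is connected under adjacency. Such cells are obtained by lifting a spanning tree of the quotient graph. The *mean shape* is

$$\bar a=\frac1{|F|}\sum_{f\in F}a_f .$$

For a power model with $\alpha>2$, we have $\bar a<1/2$ exactly when light nodes are in the majority in a cell.

For a finite union of cells $\Lambda$, let $P_\Lambda$ be the model on $\Lambda$ that keeps only the factors contained in $\Lambda$. A *Gibbs field* is a law on the whole graph under which every finite set of nodes, given the rest, has the conditional law prescribed by (1) or (2). It is *stationary* if it is invariant under $\mathbb Z^d$.

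### 4.1 When the mean shape is below one half

**Theorem 3.** *Consider an attractive, intrinsic, periodic model of either kind with $\bar a<1/2$. There is a constant $C$ such that for all $\Lambda$, all $r\in\Lambda$ and all $x\ge2$,*

$$P_\Lambda(W_r>x)\le Ce^{-g_d(x)/C},\qquad g_d(x)=\begin{cases}\sqrt x,&d=1,\\ x/\log x,&d=2,\\ x,&d\ge3.\end{cases}$$

*There is a stationary Gibbs field satisfying the same bound.*

For small shapes, an intrinsic model can even have short-range dependence.

**Proposition 1.** *Fix the graph, $\theta$ and $J$ of an attractive, intrinsic, periodic gamma–Poisson model. There is $a_0>0$ such that, if all shapes are at most $a_0$, then*

$$|\mathrm{Cov}_\Lambda(f(W_r),g(W_t))|\le2e^{-\mathrm{dist}(r,t)}$$

*for all $\Lambda$, all $r,t\in\Lambda$ and all $|f|,|g|\le1$. Here $\mathrm{dist}$ is the adjacency distance.*

### 4.2 When the mean shape is above one half

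Let $Q_L$ be the union of the cells with $|i|_\infty\le L$.

**Theorem 4.** *Consider an attractive, intrinsic, periodic model of either kind with $\bar a>1/2$.*

*(a) Under $P_{Q_L}$, with $r$ chosen uniformly from $Q_L$, we have $EW_r\asymp L^2$, and $\log(W_r/L^2)$ is bounded in probability as $L\to\infty$.*

*(b) No Gibbs field, stationary or not, has $\sup_rEW_r<\infty$.*

*(c) In the gamma–Poisson case there is no Gibbs field at all.*

The table compares the order of the average of $EW_r$ over $Q_L$ with the classical Gaussian values.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\bar a<1/2$ | $1$ | $1$ | $1$ |
| Gaussian ($\bar a=1/2$) | $L$ | $\log L$ | $1$ |
| $\bar a>1/2$ | $L^2$ | $L^2$ | $L^2$ |

The middle row shows that the mean shape alone cannot decide existence at $\bar a=1/2$. We do not settle that case, which includes power models with equally many nodes of each type.

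**Example: gamma–Poisson checkerboard.** Put gamma variables on the black squares of $\mathbb Z^2$ and counts on the white squares. Let each count be Poisson with mean equal to the geometric mean of its four neighbors. Let each gamma variable have shape $a$ plus the arithmetic mean of its four neighbors. This model is intrinsic. A stationary field with these conditionals exists if $a<1/2$, and no Gibbs field exists if $a>1/2$.

**Example: exchanging the types.** Take $\alpha=4$. Put heavy nodes at the vertices of $\mathbb Z^2$ and light nodes at the edge midpoints, with the intrinsic weight $\theta=2^{-7/4}$. Then $\bar a=5/12$, and there is a stationary field with all moments finite. If the types are exchanged, the intrinsic weight is $2^{-5/4}$ and $\bar a=7/12$. There is then no Gibbs field with uniformly bounded moments.

## Appendix

The letter $C$ denotes a positive constant that depends only on the model and may change between occurrences. We write $\mathrm{osc}_c\,\varphi$ for the largest value of $\varphi$ on $c$ minus the smallest.

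### A Ground states

**Lemma 1.** *For an attractive intrinsic model, finite or periodic, there is a positive vector $w^*$, periodic in the periodic case, with the following property. Put $\varphi_r=\pm\sqrt{w_r/w_r^*}$, using the sign of the variable at site $r$. For finitely supported configurations,*

$$R-T=\sum_cD_c(\varphi),\qquad C^{-1}(\mathrm{osc}_c\,\varphi)^2\le D_c(\varphi)\le C(\mathrm{osc}_c\,\varphi)^2,\tag{4}$$

*where $D_c$ is continuous and depends only on the sites in $c$.*

*Proof.* Maximize $T$ subject to $R=1$, with all signs positive. In the periodic case, use periodic configurations and the values of $T$ and $R$ per cell.

If a maximizer had zero coordinates, connectivity would give a factor containing both zero and nonzero coordinates. Raising all the zeros to $\epsilon$ would increase $T$ by at least a multiple of $\epsilon^s$ for some $s<1$, and $R$ by $O(\epsilon)$. This contradicts maximality, so a maximizer $w^*$ is positive.

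Let $\lambda$ be the maximum and $\kappa_c=J_c\prod_r(w_r^*)^{s_{rc}}$. The Lagrange conditions and Euler's identity give $\sum_{c\ni r}s_{rc}\kappa_c=\lambda w_r^*$. Hence $\lambda R-T=\sum_cD_c$, where

$$D_c=\kappa_c\Big(\sum_{r\in c}s_{rc}\varphi_r^2-\sigma_c\prod_{r\in c}|\varphi_r|^{2s_{rc}}\Big)\ge0$$

by the arithmetic–geometric mean inequality. Therefore $\rho\le\lambda$. Testing with $w^*$, restricted to large cubes in the periodic case, gives $\lambda=\rho=1$.

For $\varphi\ge0$, both $D_c$ and $(\mathrm{osc}_c\,\varphi)^2$ are homogeneous of degree two and vanish exactly on constants. If $\sum_rs_{rc}x_r=0$, then

$$D_c(1+x)=2\kappa_c\sum_rs_{rc}x_r^2+O(|x|^3).$$

Compactness now gives the two bounds in (4); see Aldaz (2012) for sharp inequalities of this kind. Negative values occur only in the power model, where $c=\{r,t\}$. If both values are negative we change signs. If the signs differ, both quantities are comparable to $\varphi_r^2+\varphi_t^2$. ∎

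### B Proofs of Theorems 1 and 2

Suppose first that all factors are balanced and all shapes are positive. Put $A=\sum_ra_r$ and write $w=Ru$, with $u$ in the unit simplex. By (3), the unnormalized density of $R$ is proportional to

$$R^{A-1}\sum_{\text{signs}}\int\prod_ru_r^{a_r-1}\,e^{-R(1-T(u))}\,du.\tag{5}$$

This is integrable at zero. It decays exponentially if $\rho<1$ and grows exponentially if $\rho>1$.

Call an intrinsic model *regular* if $T$ has finitely many maximizers on $\{R=1\}$, each with no zero coordinate and a nondegenerate Hessian. For a regular model, Laplace's method in dimension $|V|-1$ shows that (5) is asymptotic to a positive multiple of

$$R^{A-1-(|V|-1)/2}=R^{-1-\Delta}.$$

So the model is normalizable exactly when $\Delta>0$. In that case the conditional law of $u_r$ given $R$ converges, as $R\to\infty$, to a law on finitely many positive numbers. Since $u_r\le1$, dominated convergence gives $P(Ru_r>x)\sim k_rx^{-\Delta}$.

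**Attractive models are regular.** Normalize $\sum_rw_r^*=1$. By (4) and connectivity, $1-T\ge C^{-1}(\mathrm{osc}_V\varphi)^2$ on $\{R=1\}$. So the only possible maximizers are $\varphi\equiv\pm1$. For positive $\varphi$, the constraint $\sum_rw_r^*\varphi_r^2=1$ gives $\mathrm{osc}_V\varphi\ge\max_r|\varphi_r-1|$. This proves nondegeneracy.

**Generic power models are regular.** On $\{R=1\}$, write $v=\|y\|_\alpha^\alpha/\alpha$, $\hat y=y/\|y\|_\alpha$ and $\hat z=z/\|z\|_\beta$. Then

$$T=(\alpha v)^{1/\alpha}\big(\beta(1-v)\big)^{1/\beta}\;\hat y^\top\Theta\hat z.$$

The factor involving $v$ has a nondegenerate maximum $1$ at $v=1/\alpha$. So it suffices to study the function $\hat y^\top\Theta\hat z$.

Let $S\subseteq V$ be connected with $|S|\ge2$. Let $M_S$ be the manifold of pairs $(\hat y,\hat z)$ of unit vectors whose joint support is exactly $S$. We claim that the differentials of the functions $\hat y_r\hat z_t$, over the edges in $S$, span each cotangent space of $M_S$. By connectivity, a vector annihilated by all of them has the form $(\tau\hat y,-\tau\hat z)$. This is tangent to $M_S$ only if $\tau=0$, which proves the claim.

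By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every choice of the weights inside $S$, all critical points on $M_S$ are nondegenerate. In particular they are countable.

If $S\ne V$, choose a node $q\notin S$ adjacent to $S$. A maximizer $x=(\hat y,\hat z)$ with support $S$ must satisfy $\sum_{t\in S}\theta_{qt}x_t=0$. Otherwise a small change in $x_q$ would increase the objective to first order while changing the norms by a smaller order. Given the weights inside $S$, this condition confines the remaining weights to countably many hyperplanes. By Fubini's theorem, for almost every $\Theta$ no maximizer has a connected support $S\neq V$.

Both $T$ and $R$ are additive over the components of the support. So each component of a maximizer of $T/R$ is itself a maximizer, and it has at least two nodes when $\rho>0$. It follows that, for almost every $\Theta$, all maximizers have full support and are nondegenerate. By compactness there are finitely many. These properties are invariant under positive scaling of $\Theta$, so the exceptional set is a null cone. This proves Theorem 1. ∎

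**The remaining cases of Theorem 2.** If some $a_r\le0$, the term $z=0$ of (2) is not integrable. If some $\theta_{rc}<0$, the same is true of a term with $z_c$ large and all other counts zero. If $s=\sum_r\theta_{rc}>1$, then $T-R\ge J_cM^s-2|V|M$ on $[M,2M]^V$, so the integral diverges.

We may therefore assume that every unbalanced factor has degree less than one. Together these factors multiply (5) by a quantity between $1$ and $e^{o(R)}$. This settles the case $\rho\ne1$.

Finally, suppose that $\rho=1$ and some count is unbalanced. Split $V$ into components using only the balanced factors. Some component $V_0$ has $\rho=1$; let $w^*$ be its vector from Lemma 1. Since the whole graph is connected, an unbalanced factor $c$ contains a site $r_0\in V_0$.

Consider the box where $|w_r-Mw_r^*|\le1$ on $V_0$ and $w_r\in[1,2]$ elsewhere. On this box, $R$ minus the balanced part of $T$ is bounded as $M\to\infty$, by (4). The factor $c$ contributes at least $M^{\theta_{r_0c}}/C$ to $T$, and the reference density is at least $M^{-C}$. So the integral diverges. ∎

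### C A conditional moment bound

From now on the model is attractive, intrinsic and periodic. For a finite set of sites $B$, let

$$H_B=\sum_{c\cap B\ne\emptyset}D_c,\qquad S_B=\sum_{r\in B}\log(1+|\varphi_r|),\qquad\gamma=2\bar a-1.$$

Given the values $\xi$ at the sites outside $B$, the conditional density of $\varphi_B$ is proportional to

$$e^{-H_B}\prod_{r\in B}|\varphi_r|^{2a_r-1}.$$

In the gamma–Poisson case this follows by summing out the counts adjacent to $B$. The law $P_\Lambda$ is the case $B=\Lambda$, $\xi=0$.

Put $q_r(u)=\big(|u|/(1+|u|)\big)^{2a_r-1}$. We first show that, uniformly in $B$ and $\xi$,

$$\int e^{-H_B/4}\prod_{r\in B}q_r(\varphi_r)\,d\varphi_B\le e^{C|B|}.\tag{6}$$

For each $r\in B$, choose an adjacent site $\pi(r)$ that is strictly closer to the complement of $B$. By (4),

$$H_B\ge C^{-1}\sum_{r\in B}(\varphi_r-\varphi_{\pi(r)})^2.$$

The function $q_r$ is integrable on $[-1,1]$ and bounded elsewhere. Hence $\sup_v\int q_r(u)e^{-(u-v)^2/C}du<\infty$. Integrating the sites in order of decreasing distance from the complement gives (6).

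The lower bound on $H_B$ also shows that the conditional laws are well defined. By dominated convergence, they are weakly continuous in $\xi$.

**Lemma 2.** *Let $B$ be a finite union of cells. Let $\psi$ be any configuration equal to $\xi$ outside $B$, nonnegative in the gamma–Poisson case. Then*

$$E\big[e^{H_B/2-\gamma S_B}\,\big|\,\xi\big]\le\exp\big\{C|B|+CH_B(\psi)-\gamma S_B(\psi)\big\}.\tag{7}$$

*Proof.* The numbers $2a_r-1-\gamma$ sum to zero over each cell, and $\log(1+|u|)$ is Lipschitz. Since cells are connected, (4) bounds the sum of their squared oscillations by $CH_B$. Hence

$$\Big|\sum_{r\in B}(2a_r-1)\log(1+|\varphi_r|)-\gamma S_B\Big|\le C\sum_{\text{cells in }B}\mathrm{osc}\,\varphi\le\tfrac14H_B+C|B|.\tag{8}$$

The expectation in (7) is a ratio of two integrals. By (8) and (6), its numerator is at most $e^{C|B|}$.

In the denominator, restrict each $\varphi_r$ to lie at distance between $1$ and $2$ from $\psi_r$, on the side away from zero. On this set of volume one, $|\varphi_r|\asymp1+|\psi_r|$. By (4), we also have $H_B(\varphi)\le CH_B(\psi)+C|B|$. Applying (8) to $\psi$ shows that the denominator is at least $\exp\{\gamma S_B(\psi)-CH_B(\psi)-C|B|\}$. ∎

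### D Proof of Theorem 3

Here $\gamma<0$. Put $\epsilon=\min(1/2,|\gamma|)$ and $U_B=H_B+S_B$. Fix $\Lambda$, extend $\varphi$ by zero outside it, and center the cubes $Q_\ell$ at the cell of $r$. Write $U_\ell=U_{Q_\ell}$.

Let $m_\ell$ be the infimum of $U_\ell(\psi)$ over the configurations $\psi$ that agree with $\varphi$ outside $B=Q_\ell\cap\Lambda$. Both $m_\ell$ and the nonnegative difference $U_\ell-U_B$ depend only on the values outside $B$. So Lemma 2 gives

$$E_\Lambda\big[e^{\epsilon U_\ell}\,\big|\,\varphi\text{ outside }B\big]\le e^{C_0(\ell^d+m_\ell)},\tag{9}$$

where $C_0$ depends only on the model. The next lemma shows that a bound on $U$ at one scale makes $m_\ell$ small at a lower scale.

**Lemma 3.** *For every $K$ there is $L_0$ such that, if $L\ge L_0$ and $U_{4L}\le K(4L)^d$, then $m_\ell\le L^d$ for some integer $\ell\in[L,2L]$.*

*Proof.* For $f\in F$, put $h(i)=|\varphi_{(i,f)}|$. Corresponding sites in neighboring cells are joined by paths of bounded length. So (4) gives

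$$\mathcal E(h):=\sum_{i\sim j\text{ in }Q_{3L}}(h(i)-h(j))^2\le CKL^d.\tag{10}$$

The bound on $S$ shows that at most $CKL^d/\log L$ of these values exceed $\sqrt L$.

Fix $\delta\in(0,1]$, and cover $Q_{3L}$ with bounded overlap by subcubes of side $\lceil\delta L\rceil$. For $L$ large in terms of $K$ and $\delta$, the median of $h$ on every subcube is at most $\sqrt L$. The Poincaré inequality about the median on each subcube, summed over subcubes and over $f$, gives

$$\sum_{t\in Q_{3L}}\varphi_t^2\le CL^{d+1}+CK\delta^2L^{d+2}.\tag{11}$$

Next fix an integer $k$. Put $\ell_j=L+j\lfloor L/k\rfloor$, and consider the $k$ layers $Q_{\ell_j}\setminus Q_{\ell_{j-1}}$. For large $L$, each factor meets at most two layers, and no factor can jump over a layer. Hence some layer $j$ has $U_{\text{layer}}\le CKL^d/k$.

Let $\eta$ equal $0$ on $Q_{\ell_{j-1}}$, equal $1$ outside $Q_{\ell_j}$, and be linear in $|i|_\infty$ in between. Then $\psi=\eta\varphi$ is admissible in the definition of $m_{\ell_j}$. It satisfies $|\psi|\le|\varphi|$ and

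$$\mathrm{osc}_c\,\psi\le\mathrm{osc}_c\,\varphi+C(k/L)\max_c|\varphi|.$$

Only sites in the layer, and factors meeting it, contribute to $U_{\ell_j}(\psi)$. By (4) and (11),

$$m_{\ell_j}\le CKL^d/k+Ck^2\big(L^{d-1}+K\delta^2L^d\big).$$

Choosing first $k$, then $\delta$, and then $L_0$ makes this at most $L^d$. ∎

We have $U_\ell\ge U_L$ for $\ell\ge L$. So Lemma 3, (9) and Markov's inequality give, for $L\ge L_0(K)$,

$$P_\Lambda\big(U_L>KL^d,\ U_{4L}\le K(4L)^d\big)\le(L+1)\,e^{(C_0(2^d+1)-\epsilon K)L^d}.$$

Since $C_0$ does not depend on $K$, we can fix $K$ so that the right side is at most $e^{-L^d}$.

Because $\Lambda$ is finite, $U_\ell$ is eventually constant in $\ell$. Thus, if $U_L>KL^d$, there is a last scale among $L,4L,16L,\dots$ at which the corresponding inequality holds. Summing over scales gives

$$P_\Lambda(U_L>KL^d)\le2e^{-L^d}\qquad(L\ge L_0).\tag{12}$$

On the event $U_{4L}\le K(4L)^d$, let $h$ be the function in (10) for the orbit of $r$. Multiply it by the tent $\tau(i)=1-|i|_\infty/(3L)$. By (10) and (11), $\mathcal E(\tau h)\le CL^d$.

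The Dirichlet principle bounds $h(0)^2$ by $\mathcal E(\tau h)$ times the effective resistance in $\mathbb Z^d$ between $0$ and the boundary of the cube. This resistance is $O(L)$, $O(\log L)$ or $O(1)$ for $d=1$, $d=2$ and $d\ge3$ respectively (Lyons and Peres, 2016, Chapter 2). So on this event $W_r$ is at most $CL^2$, $CL^2\log L$ or $CL^d$. Together with (12) at scale $4L$, this proves the tail bound.

To construct a stationary field, translate $P_{Q_L}$ by a uniformly chosen element of $\{-L,\dots,L\}^d$. The tail bound makes these laws tight. Every subsequential limit is stationary and satisfies the same bound.

A fixed finite set lies inside the translated cube with probability tending to one, and the conditional laws are weakly continuous. Hence the limit has the conditional laws of Appendix C. In the gamma–Poisson case, add conditionally independent Poisson counts given $W$. Bayes' rule then recovers the conditional laws of (2). ∎

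### E Proof of Theorem 4

Here $\gamma>0$. Let $\Lambda=Q_L$ and $N=|\Lambda|$. Let $\partial\Lambda$ be the set of outside sites adjacent to $\Lambda$. Take $\psi_{(i,f)}=L-|i|_\infty$ inside $\Lambda$. Then

$$H_\Lambda(\psi)\le CN+C\sum_{t\in\partial\Lambda}\xi_t^2,\qquad S_\Lambda(\psi)\ge N(\log L-C).$$

Lemma 2, Jensen's inequality and $H_\Lambda\ge0$ give

$$E[S_\Lambda\mid\xi]\ge N(\log L-C)-C\sum_{t\in\partial\Lambda}\xi_t^2.\tag{13}$$

Suppose a Gibbs field had $\sup_rEW_r<\infty$. Taking expectations in (13) would give $O(N)\ge N\log L-O(N)$, which is impossible. This proves (b).

For (a), take $\xi=0$. Rescaling $w$ shows that the partition function with $H_\Lambda$ replaced by $\lambda H_\Lambda$ is proportional to $\lambda^{-\sum a_r}$. Hence $E_\Lambda H_\Lambda=\sum_{r\in\Lambda}a_r\le CN$.

By (4) and the Poincaré inequality with zero boundary values, $\sum_r\varphi_r^2\le CL^2H_\Lambda$. For a uniformly chosen site, the variable $X=(1+|\varphi_r|)/L$ therefore satisfies $EX^2\le C$. By (13) it also satisfies $E\log X\ge-C$. These two bounds imply $E|\log X|\le C$, and (a) follows.

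For (c), the mixed second derivatives of $T$ in $w$ are nonnegative, so the density of $W$ under $P_\Lambda$ is log-supermodular. By the FKG inequality for densities (Karlin and Rinott, 1980), increasing functions are nonnegatively correlated under this law.

Given any outside values, the conditional law of $W_\Lambda$ has density with respect to $P_\Lambda$ proportional to

$$\exp\Big\{\sum_{c\text{ meeting both }\Lambda\text{ and }\Lambda^c}J_c\prod_{t\in c}w_t^{s_{tc}}\Big\},$$

which is increasing. So every Gibbs field satisfies $P(W_r\le M)\le P_\Lambda(W_r\le M)$ whenever $r\in\Lambda$.

Average this inequality over the translates of $Q_L$ that contain $r$. The average on the right is at most $|F|$ times the corresponding probability for a uniformly chosen site of $Q_L$. By (a), this tends to zero. Thus $P(W_r\le M)=0$ for every $M$, a contradiction. ∎

### F Proof of Proposition 1

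We use a two-copy argument of the kind introduced by van den Berg (1993). Take $a_0\le1/2$. Constants in this proof do not depend on the shapes.

Put $n_t=\sum_c\theta_{tc}z_c$, and call site $t$ *active* if $n_t>0$. Integrating out $W$ gives the counts a weight

$$\omega(z)=\prod_t\frac{\Gamma(a_t+n_t)}{\Gamma(a_t)}\prod_c\frac{J_c^{z_c}}{z_c!}.$$

This weight is multiplicative over configurations with disjoint active sets. At an active site, $n_t$ is at least the smallest edge weight, so

$$\frac{\Gamma(a_t+n_t)}{\Gamma(a_t)}\le Ca_0\,\Gamma(\tfrac12+n_t).$$

For a set of sites $B\subseteq\Lambda$, let $E_B$ be the event that all sites in $B$ are active and that every nonzero count meeting $B$ is contained in $B$. Setting these counts to zero and using multiplicativity gives

$$P_\Lambda(E_B)\le(Ca_0)^{|B|}\sum_{z\text{ inside }B}\ \prod_{t\in B}\Gamma(\tfrac12+n_t)\prod_c\frac{J_c^{z_c}}{z_c!}.$$

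The sum is the partition function on $B$ with all shapes equal to $1/2$. By (6), with $q_t\equiv1$ and $\xi=0$, it is at most $e^{C|B|}$. Hence $P_\Lambda(E_B)\le(Ca_0)^{|B|}$.

Take two independent copies of the model. Let $\mathcal K$ be the connected component of $r$ among the sites active in at least one copy, with $\mathcal K=\emptyset$ if $r$ is inactive in both. For a given set $K$, the event $\mathcal K=K$ implies $E_B$ in the first copy and $E_{B'}$ in the second, for some $B\cup B'=K$.

There are $3^{|K|}$ such pairs, and at most $C^k$ connected sets of size $k$ contain $r$. So for small $a_0$ we have $P(|\mathcal K|\ge k)\le e^{-k}$ for all $k\ge1$.

Now exchange between the two copies the values of $W$ on $\mathcal K\cup\{r\}$ and the counts contained in $\mathcal K$. By (2), this preserves the joint law, and it leaves $\mathcal K$ unchanged. If $t\notin\mathcal K\cup\{r\}$, it reverses the sign of

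$$\big(f(W_r)-f(W_r')\big)\big(g(W_t)-g(W_t')\big).$$

The expectation of this product is twice the covariance, and its absolute value is at most $4$. So the absolute covariance is at most $2P(t\in\mathcal K\cup\{r\})\le2e^{-\mathrm{dist}(r,t)}$. ∎
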